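\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,booktabs,enumitem}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\pr}{pr}

\title{Sharp Identifiability of Latent Components and Learned Encoders\\ under Dual Heterogeneity via Functional Transcendence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric mixtures describe federated data that vary both across and within clients. Each client has its own latent components, which are exponential tilts of an unknown baseline in a learned representation. With the baseline, the encoders and the memberships all unknown, these components have been regarded as unidentifiable. We determine when they can be recovered. Consider $m$ clients, $K$ labels, $C$ components per client, a routing encoder of dimension $d$ and a classification encoder of dimension $p$. For almost every choice of slopes, and any baseline under which the features have a density, all mixing weights and component distributions are identifiable if
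\[
p<m(K-1)\quad\text{and}\quad \min\{d,mC-1\}+p<mK-1 .
\]
The encoders may be arbitrary measurable functions, and neither inequality can be weakened. When also $d\le mC-2$, both encoders are identified up to affine maps however many components are fitted, and the components are recovered whenever fewer than $2C$ are fitted, which is again sharp. Among bounded fits with $C$ components, the recovery error is of the order of the square root of the excess cross-entropy. The proofs rest on a rigidity property of mixture heads and on the Ax--Schanuel theorem.
\end{abstract}

\section{Introduction}

Federated learning (FL)~\cite{mcmahan} trains models on data held by separate clients, such as hospitals. Differences between clients can be useful, because a server that has learned them can send a new query to the client best suited to answer it~\cite{feddrm}. A single client may also contain unrecorded subpopulations, such as subtypes of a disease. \citet{fedspm} call the combination \emph{dual heterogeneity} and model it with \texttt{FedSPM}. In that model each client is a mixture of its own components. Their feature distributions follow a density ratio model (DRM)~\cite{anderson} with a nonparametric baseline, and both routing and prediction use neural encoders.

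One would like to know whether a fitted component is a real subpopulation. Remark~1 of~\cite{fedspm} advises against that reading, citing non-identifiability of both the networks and the mixture. The concern goes beyond redundant network weights. No component is ever sampled alone, none is shared between clients, and none has a parametric law. Moreover, a flexible encoder can move every input separately to compensate for wrong mixture parameters. We therefore ask: \emph{when do the client distributions determine the latent components and the representation that defines them?}

Earlier identifiability results assume away one of the two unknowns. Results for mixtures of experts and logistic mixtures take the covariates of the experts as known~\cite{jiang,grun,bing}. Results for DRM mixtures fix the basis function in advance~\cite{liu,np}. Federated mixture methods share components across clients~\cite{fedem,fedgmm}, and a recent recovery guarantee also uses a frozen representation and nearly pure clients~\cite{salehi}. Linear identifiability of learned representations~\cite{tcl,ivae,roeder} allows an unknown encoder, but relies on observable log-odds that are linear in it, and hidden components destroy this linearity. We know of no earlier result that recovers client-specific components when both the encoders and the baseline are unrestricted.

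Our approach is geometric. The posterior probabilities of client and label trace out a submanifold of a simplex. Changing the encoder changes how this manifold is parametrized, but not its shape. We show that, once there are enough clients, any small piece of the manifold determines its parametrization up to an affine map. We obtain three results:
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=2pt]
\item We find the exact threshold for generic identifiability of the latent components in both variants of \texttt{FedSPM} (Theorem~\ref{thm:main}). The number of clients needed stays bounded as $C$ grows.
\item We determine how many surplus components can be tolerated (Theorem~\ref{thm:over}), and show that the latent structure is estimated at the same rate as the observable posterior (Theorem~\ref{thm:stable}).
\item We extend linear identifiability from softmax classifiers to softmax-gated mixtures of experts, and show that $d+2$ clients suffice when there are no labels (Theorem~\ref{thm:tied}).
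\end{itemize}

\section{Method}

\textbf{Problem Formulation.}
Unless stated otherwise, $m,K,C\ge2$ and $d,p\ge1$. Write $[m]\coloneqq\{1,\dots,m\}$ and $N\coloneqq mC$. Following~\cite{fedspm}, client $i$ has law $P_i^{X,Y}=\sum_{c=1}^C\pi_{ic}P_{ic}^{X,Y}$, where
\begin{equation}\label{eq:model}
\frac{dP^X_{ic}}{dG}(x)=\exp\bigl(\gamma_{ic}+\xi_{ic}^\top h(x)\bigr),\qquad
P_{ic}^{Y|X}(\{k\}\mid x)\propto\exp\bigl(\alpha_{ick}+\beta_{ick}^\top g(x)\bigr).
\end{equation}
The baseline $G$ is any probability measure on the input space, and the encoders $h$ and $g$ are any measurable maps into $\R^d$ and $\R^p$. We take all mixing weights positive, since a component of weight zero can be replaced by a duplicate of another.

In the $1\times$ variant the slopes $\xi_{ic},\beta_{ick}$ are unrestricted. In the $C\times$ variant each component has its own encoders. We then concatenate them, so that $h$ and $g$ each consist of $C$ blocks of equal size, and the slopes of component $c$ vanish outside block $c$. Thus $d$ and $p$ always denote total dimensions.

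A \emph{competitor} is any model of the form \eqref{eq:model}, with the same $d$ and $p$, that gives the same client laws. It has $C'$ components, and its parameters carry primes. A \emph{relabeling} permutes the components within each client. The latent components are \emph{identifiable} if every competitor with $C'=C$ has the same $\pi_{ic}$ and $P^{X,Y}_{ic}$ after a relabeling.

\subsection{Logit Representation}

Draw a client $I$ with any fixed positive probabilities $\rho_i$, then a component $J$, and then $(X,Y)$. Almost sure statements refer to this pooled law. Define the gate logits and predictive logits by
\begin{align*}
s_{ic}(x)&\coloneqq\log\frac{\rho_i\pi_{ic}}{\rho_1\pi_{11}}+\gamma_{ic}-\gamma_{11}+(\xi_{ic}-\xi_{11})^\top h(x),\\
y_{ick}(x)&\coloneqq\alpha_{ick}-\alpha_{icK}+(\beta_{ick}-\beta_{icK})^\top g(x).
\end{align*}
Omitting $s_{11}=0$ and $y_{icK}=0$, they form a vector $\ell(x)=(s(x),y(x))\in\R^r$, where $r\coloneqq NK-1$. For $\ell\in\R^r$, put
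\begin{equation}\label{eq:R}
w_{ic}\coloneqq\frac{e^{s_{ic}}}{\sum_{i',c'}e^{s_{i'c'}}},\qquad
\sigma_{ick}\coloneqq\frac{e^{y_{ick}}}{\sum_le^{y_{icl}}},\qquad
R_{ik}(\ell)\coloneqq\sum_cw_{ic}\sigma_{ick}.
\end{equation}
By Bayes' rule, $w_{ic}\sigma_{ick}$ is the conditional probability of $(I,J,Y)=(i,c,k)$ given $X$, and $R_{ik}$ is that of $(I,Y)=(i,k)$. Every competitor therefore satisfies
\begin{equation}\label{eq:obs}
R'(\ell'(X))=R(\ell(X))\quad\text{a.s.},
\end{equation}
where $R'$ is \eqref{eq:R} with $C'$ components. Relabelings $\tau$ act linearly on $\R^r$, and identifiability means that every competitor with $C'=C$ has $\ell'(X)=\tau\ell(X)$ a.s.\ for some $\tau$.

\subsection{Identifiability Analysis}

We make two assumptions on the true model and none on its competitors.

\begin{assumption}[Generic slopes]\label{as:generic}
The unrestricted entries of the slopes $\xi_{ic}$ and $\beta_{ick}$ are algebraically independent over $\Q$.
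\end{assumption}

\begin{assumption}[Continuous features]\label{as:density}
Under $G$, the vector $(h(X),g(X))$ has a Lebesgue density.
\end{assumption}

Assumption~\ref{as:generic} holds for Lebesgue-almost every choice of slopes and places no condition on weights or intercepts. In Assumption~\ref{as:density}, the density is unknown and its support may be arbitrarily small. There are only $N-1$ gate logits, so the effective routing dimension is $\bar d\coloneqq\min\{d,N-1\}$. The threshold is
\begin{equation}\label{eq:star}
p<m(K-1)\qquad\text{and}\qquad\bar d+p<mK-1 .
\end{equation}

\begin{theorem}[Sharp threshold]\label{thm:main}
In either variant, the following statements hold.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item Under Assumptions~\ref{as:generic}--\ref{as:density} and \eqref{eq:star}, the latent components are identifiable. In every competitor with $C'=C$, the encoder $g'$ is a.s.\ an invertible affine function of $g$. The same holds for $h'$ and $h$ if $d\le N-1$.
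\item If $p>m(K-1)$ or $\bar d+p>mK-1$, no model satisfying Assumptions~\ref{as:generic}--\ref{as:density} has identifiable components.
\item In the remaining boundary cases, for every choice of slopes satisfying Assumption~\ref{as:generic}, some model with these slopes satisfies Assumption~\ref{as:density} and has unidentifiable components.
\end{enumerate}
The competitors in (b) and (c) can be taken to have the true slopes, so they belong to the same variant.
\end{theorem}

The right-hand sides of \eqref{eq:star} count the free coordinates of the $m$ label posteriors and of the joint posterior of client and label. One spare coordinate in each is enough to recover all $mCK-1$ latent logits. In particular, $m>\max\{p/(K-1),(d+p+1)/K\}$ clients suffice for every $C$. When $d\ge N-1$, model \eqref{eq:model} allows arbitrary mutually equivalent feature distributions $P_{ic}^X$. Even these are then identified, and \eqref{eq:star} reduces to $p<m(K-C)$. All proofs are in App.~\ref{app:math}.

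\subsection{Over-Specification and Stability}

In practice the number of components is unknown, and more are often fitted than are present.

\begin{theorem}[Unknown number of components]\label{thm:over}
Suppose that Assumptions~\ref{as:generic}--\ref{as:density} and \eqref{eq:star} hold, and that $d\le N-2$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=1pt]
\item In every competitor, with any finite $C'$, the encoders $h'$ and $g'$ are a.s.\ invertible affine functions of $h$ and $g$, respectively.
\item If $C'<2C$, then merging the competitor's components that have the same client and the same feature distribution gives exactly the true weights and components.
\item Some competitor with $C'=2C$ has no component whose feature distribution equals that of a true component.
\end{enumerate}
\end{theorem}

The example in (c) duplicates every component, a construction that also appears in~\cite{zz} for Gaussian experts. Part (b) shows that no smaller example exists.

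\begin{remark}[Role of arithmetic]
Part (a) needs an irrationality condition on the slopes. Suppose that the first coordinate of each $\xi_{ic}$ is a nonnegative integer. The nonlinear substitution $e^{h_1}=e^{h_1'}+e^{2h_1'}$ then expands every tilt into a finite mixture of tilts. The same substitution applies to a gate logit when $d\ge N-1$, so the condition $d\le N-2$ is also needed.
\end{remark}

We next allow an inexact fit. Let $\widehat\ell=(\widehat s,\widehat y)$ be any fitted logit function with $C$ components, where $\widehat s$ is affine in some $d$-dimensional encoder and $\widehat y$ is affine in some $p$-dimensional encoder. Its excess cross-entropy for predicting client and label is
\[
\mathcal E(\widehat\ell)\coloneqq\mathbb E\bigl[\log R_{IY}(\ell(X))-\log R_{IY}(\widehat\ell(X))\bigr].
\]

\begin{theorem}[Stability]\label{thm:stable}
Suppose that Assumptions~\ref{as:generic}--\ref{as:density} and \eqref{eq:star} hold. For all $M,\eta>0$ there is $\kappa<\infty$, depending also on the true model, such that every fit with $\sup_x\|\widehat\ell(x)\|\le M$ satisfies
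\[
\min_\tau\ \mathbb P\Bigl(\|\tau\widehat\ell(X)-\ell(X)\|>\kappa\,\mathcal E(\widehat\ell)^{1/2}\Bigr)\le\eta .
\]
\end{theorem}

Hence any training procedure with bounded logits and excess cross-entropy $O_P(\varepsilon_n^2)$ recovers the memberships and component predictions of a fresh query to accuracy $O_P(\varepsilon_n)$. Since $g$ is an affine function of $y$, an affine transform of the fitted encoder recovers $g$ at the same rate. The same is true of $h$ when $d\le N-1$.

\subsection{Tied Encoders and Unlabeled Clients}

Many architectures feed a single representation to both the gate and the experts. Call a model \emph{tied} if $g=h$ and its slopes are unrestricted. Here we also allow $m=1$ or $K=1$.

\begin{theorem}[Tied encoders]\label{thm:tied}
Let a tied model satisfy Assumption~\ref{as:generic}, let $h(X)$ have a density, and suppose that $mK\ge d+2$. In every tied competitor, with any finite $C'$, the encoder $h'$ is a.s.\ an invertible affine function of $h$. If $m\ge2$ and $C'=C$, the latent components also agree after a relabeling.
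\end{theorem}

For $m=1$, this identifies the representation beneath a softmax-gated mixture of experts with at least $d+2$ classes. For $K=1$, it identifies the weights, components and DRM basis from $d+2$ unlabeled clients.

\section{Thresholds for the Benchmark Architectures}

Tab.~\ref{tab:arch} evaluates \eqref{eq:star} for the architectures used in~\cite{fedspm}. Two of the eight already have enough clients to be generically identifiable. Giving each component its own encoders roughly triples the number needed. These are statements about the model classes, and we do not claim that the datasets satisfy our assumptions.

\begin{table}[ht]
\centering
\caption{\textbf{Smallest number of clients satisfying \eqref{eq:star}, with $C=3$.}}
\label{tab:arch}
\begin{tabular}{lccccc}
\toprule
Dataset & $K$ & $(d,p)$ for $1\times$ & Clients used & Needed ($1\times$) & Needed ($C\times$)\\
\midrule
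FMNIST & 10 & $(32,32)$ & 8 & \textbf{5} & 14\\
CIFAR-10 & 10 & $(64,64)$ & 8 & 10 & 28\\
CIFAR-100 & 20 & $(64,64)$ & 8 & \textbf{4} & 12\\
Fed-ISIC2019 & 8 & $(128,256)$ & 6 & 49 & 145\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Variation across clients generically identifies the hidden variation within them, even when the baseline and the encoders are unrestricted, and \eqref{eq:star} gives the exact number of clients required. The results assume that the encoder dimensions are correctly specified. The stability constant is not explicit, and we do not show that federated EM reaches a fit with small excess risk. Quantitative and algorithmic versions of the threshold remain open.

\appendix

\section{Related Work on Identifiability}

Beyond linear heads, affine identifiability is known for injective polynomial decoders~\cite{ahuja} and for piecewise affine decoders with Gaussian mixture latents~\cite{kivva}. Neither class contains the map \eqref{eq:R}. \citet{nelson} treat general nonlinear heads and obtain approximate identifiability, with an error controlled by a bi-Lipschitz constant.

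Our proofs borrow three ideas. Recovering a hidden state from all derivatives of an output, as in Lemma~\ref{lem:jets}, comes from nonlinear observability and differential-algebraic identification~\cite{hk,lg}. Factoring exponential sums as polynomials goes back to \citet{ritt}. Reading a network's units from its poles, of which Lemma~\ref{lem:factor}(iii) is an algebraic form, follows \citet{fefferman}.

\section{Mathematical Details}\label{app:math}

The argument has four stages. Lemma~\ref{lem:rigid} shows that changing the intercepts, other than by translating the features, deforms the manifold of posteriors. Lemma~\ref{lem:jets} deduces that the exponentiated logits are algebraic functions of the Taylor coefficients of this manifold. A competitor describes the same manifold, so Lemmas~\ref{lem:branch} and~\ref{lem:affine} force an affine relation between the logits of the two models. Lemmas~\ref{lem:factor}--\ref{lem:unique} then match the components.

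\subsection{Additional Notations}

The logits lie in a translate of $V\coloneqq V_1\times V_2$. Here $V_1\subseteq\R^{N-1}$ and $V_2\subseteq\R^{N(K-1)}$ are the column spaces of the matrices with rows $\xi_{ic}-\xi_{11}$ and $\beta_{ick}-\beta_{icK}$. We call $V$ \emph{rigid} if, for every $v\in\R^r$, the differential $DR(\ell)$ is injective on $V+\R v$ for some $\ell\in\R^r$. The entries of $R$ and of its derivatives belong to the field $\mathcal K\coloneqq\R(e^{\ell_1},\dots,e^{\ell_r})$.

The gates are \emph{constrained} if $d\le N-2$ and \emph{free} otherwise. Let $z=(t,u)\in\R^q$, with $q\coloneqq\bar d+p$. Here $u=g(x)$, while $t=h(x)$ for constrained gates and $t=s(x)$ for free gates. Then $\ell(x)=\lambda(z(x))$, where $\lambda(z)=Lz+\mu$ and $L$ is block diagonal. Under our assumptions and \eqref{eq:star}, Lemma~\ref{lem:generic}(ii) shows that $L$ is injective and $z(X)$ has a density. Put $\Phi\coloneqq R\circ\lambda$.

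A \emph{competing head} is a map $\Phi'=R'\circ\lambda'$ on $\R^q$ of the same form, with arbitrary slopes and intercepts. For free gates we consider only $C'=C$ and take $t'=s'$. By \eqref{eq:obs}, a competitor gives a competing head with $\Phi'(z'(X))=\Phi(z(X))$ a.s. A \emph{branch} is an analytic diffeomorphism $\psi$ from a ball in $\R^q$ onto an open set, such that $\Phi\circ\psi=\Phi'$.

An \emph{exponential sum} is a finite sum $f(z)=\sum_\omega f_\omega e^{\omega^\top z}$ with real coefficients. Its \emph{frequencies} are the $\omega\in\R^q$ with $f_\omega\ne0$. Sums whose frequencies lie in a given finitely generated group form a Laurent polynomial ring, so they have unique factorization. Let $\dir f$ be the $\Q$-span of the differences of the frequencies of $f\neq0$. Newton polytopes add under multiplication, so
\begin{equation}\label{eq:dir}
\dir(f\tilde f)=\dir f+\dir\tilde f .
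\end{equation}
In particular, $f$ and $\tilde f$ are coprime if $\dir f\cap\dir\tilde f=0$.

We use the following case of the Ax--Schanuel theorem~\cite[Theorem~3]{ax}. If $\phi_1,\dots,\phi_n$ are real analytic on a ball and no nontrivial rational combination of them is constant, then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_\R\R(\phi_1,\dots,\phi_n,e^{\phi_1},\dots,e^{\phi_n})\ge n+\operatorname{rank}D\phi ,
\end{equation}
where the rank is the generic rank of the Jacobian.

\subsection{Key Lemmas}

Assumption~\ref{as:generic} is in force throughout. It implies that a rational polynomial vanishing at the true slopes vanishes at all slopes of the variant. We refer to this as \emph{specialization}.

\begin{lemma}[Generic slopes]\label{lem:generic}\leavevmode
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item No nonzero rational linear form vanishes on $V$. Hence the rows of $L$ are independent over $\Q$, and a nonzero polynomial in $e^{\ell_1},\dots,e^{\ell_r}$ cannot vanish on an open subset of a translate of $V$.
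\item $\dim V_1=\bar d$ and $\dim V_2=\min\{p,N(K-1)\}$.
\item Under \eqref{eq:star}, $V_2$ contains no nonzero rational vector, and only the identity relabeling preserves it. For constrained gates, $V_1$ contains no nonzero rational vector.
\end{enumerate}
\end{lemma}

\begin{proof}
A rational form vanishing on $V$ does so for all slopes, and the resulting spaces span $\R^r$. Distinct monomials therefore restrict to exponentials with distinct frequencies, which proves (i). For (ii), specialize the slopes to coordinate vectors or zero.

Under \eqref{eq:star}, we can specialize $V_2$ to a $p$-dimensional coordinate subspace that contains any given coordinate vector and omits any other given one. Containing a given rational vector and being preserved by a given permutation are rank conditions, so they persist under specialization. This proves the claims about $V_2$.

For constrained gates, identify $\R^{N-1}$ with $\R^N/\R\mathbf 1$. Given $(i,c)$ and $(i',c')$ with $c\ne c'$, specialize $V_1$ to the span of $d$ coordinate vectors other than these two. This is possible in the $C\times$ variant because $d/C\le m-1$. A rational vector of $V_1$ thus has equal entries at all such pairs, so it is zero modulo $\mathbf 1$.
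\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
If $p\le m(K-1)$ and $\bar d+p\le mK-1$, then $DR(\ell)$ is injective on $V$ for some $\ell$. Under \eqref{eq:star}, $V$ is rigid.
\end{lemma}

\begin{proof}
\emph{Step 1: homogenization.}
Add a coordinate $s_0$, and put $E_{ic}\coloneqq e^{s_0+s_{ic}}$ and $F_{ik}\coloneqq\sum_cE_{ic}\sigma_{ick}$. Then $R=F/\sum_{i,k}F_{ik}$, and $s_0$ only rescales $F$. So $DR$ is injective on a subspace $W$ exactly when $DF$ is injective on $\R\times W$. Let $a_{ic}$ and $b_{ick}$ denote the linear forms $s_0+s_{ic}$ and $y_{ick}$ on $\R^{1+r}$. The rows of $DF$ are
\begin{equation}\label{eq:rows}
dF_{ik}=\sum_cE_{ic}\sigma_{ick}\Bigl(a_{ic}+b_{ick}-\sum_l\sigma_{icl}b_{icl}\Bigr).
\end{equation}
The $E_{ic}>0$ and the positive probability vectors $\sigma_{ic}$ vary independently. A rank bound valid for all of them remains valid when $\sigma_{ic}$ has zero entries, by continuity.

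\emph{Step 2: limits of the rows.}
A \emph{pattern} makes the following choices on each client $i$. It declares each label to be a \emph{root}, a \emph{leaf} or \emph{unused}, with at least one root. It assigns a component to every root and leaf, with distinct components for distinct roots. Finally, it gives each component $c$ a reference label $l(c)$, which is its own root if it has one and an arbitrary root otherwise. The \emph{form} of a root or leaf $k$ with component $c$ is
\[
a_{ic}+b_{ick}-b_{ic\,l(c)} .
\]
For a root, this is $a_{ic}$.

With $e_k$ the standard basis of $\R^K$, set $\sigma_{ic}=e_{l(c)}+\epsilon\sum_k(e_k-e_{l(c)})$, where the sum runs over the leaves of $c$. Set $E_{ic}=1$ if $c$ has a root, and $E_{ic}=\epsilon$ otherwise. As $\epsilon\downarrow0$, the row \eqref{eq:rows} of a root tends to its form. The row of a leaf has only one nonzero summand, so it tends to its form after rescaling. Consequently:
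\begin{quote}
(P) If $DF$ is nowhere injective on a subspace, then the forms of any pattern have a common nonzero kernel vector in that subspace.
\end{quote}

\emph{Step 3: injectivity on $V$.}
Let $j\coloneqq\max\{m,\bar d+1\}$. Then $j\le m\min\{C,K\}$ and $j+p\le mK$. Give each client between $1$ and $\min\{C,K\}$ roots, $j$ in total, and assign components to them cyclically, running through the clients in order. Add $p$ leaves, with $p/C$ for each component in the $C\times$ variant. Call a pattern \emph{basic} if, for each $c\in[C]$, it has the same total numbers of roots and of leaves as this one.

The root forms of a basic pattern vanish on $V_2$ and have full rank on $\R\times V_1$. Indeed, for free gates they comprise all $N$ forms $a_{ic}$. For constrained gates, specialize the routing slopes at $d$ roots to the standard basis and at one further root to zero. The cyclic assignment makes this possible in the $C\times$ variant.

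The leaf forms restrict to $p$ independent rational forms in $y$, which have full rank on $V_2$ by specialization. The forms of a basic pattern thus have full rank on $\widetilde V\coloneqq\R\times V$, and (P) gives the first claim.

\emph{Step 4: a client with an unused label.}
Assume \eqref{eq:star}. Then $j+p<mK$, so every basic pattern has an unused label. Suppose that $DF$ is nowhere injective on $\widetilde V+\R v$, where $v\notin\widetilde V$. Call a form \emph{null} if it vanishes at $v$, and a pattern null if all its forms are. By (P), we may add an element of $\widetilde V$ to $v$ so that some basic pattern is null. Property (P) also gives:
\begin{quote}
(Q) If the span of a pattern's forms contains null forms that have full rank on $\widetilde V$, then the pattern is null.
\end{quote}
Indeed, the common kernel of those null forms in $\widetilde V+\R v$ is $\R v$.

Call client $i$ \emph{settled} if all the forms $a_{ic}$ and $b_{ick}-b_{icl}$ are null. We claim that a client with an unused label $k$ in a null basic pattern is settled. Fix $c$, and let $S_c$ be its set of leaves on this client. Adding $k$ as a leaf of $c$ and applying (Q) shows that
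\begin{equation}\label{eq:null}
a_{ic}+b_{ick}-b_{ic\,l(c)}\quad\text{is null.}
\end{equation}
Hence $b_{ick'}-b_{ick}$ is null for $k'\in S_c$.

If $c$ has a root, then $a_{ic}$ is null. If it has none, make $k$ its root instead. The span of the new pattern contains the null differences just found and all the forms belonging to other client--component pairs. These have full rank on $\widetilde V$, as in Step~3, so $a_{ic}$ is null by (Q). For every $c$, therefore, $a_{ic}(v)=0$ and $b_{icl}(v)$ is constant over $l\in S_c\cup\{l(c),k\}$.

Now exchange $k$ with any other label $k'$ of this client in the original pattern. The result is basic and null, and $k'$ is unused in it. Applying \eqref{eq:null} to it shows that $b_{ick'}(v)$ equals the same constant. This proves the claim.

\emph{Step 5: moving the unused label.}
Fix a null basic pattern. Some client $i'$ has an unused label and is therefore settled. Let client $i$ have no unused label.

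If $i$ has a leaf, delete it and add a leaf with the same component on $i'$. Otherwise $i$ has $K$ roots and $i'$ has fewer, so some component has a root on $i$ but none on $i'$. Give it a root on $i'$, delete its root on $i$, and redirect references on $i$ to a remaining root.

In both cases the pattern stays basic. It also stays null, because all new forms belong to the settled client $i'$. By Step~4, client $i$ is settled. Thus all clients are settled. Since $s_{11}=0$ and $y_{icK}=0$, this forces $v=0$, a contradiction.
\end{proof}

In the remaining lemmas we assume \eqref{eq:star}. Choose a projection $\pr$ onto $q$ output coordinates such that $B(\ell)\coloneqq\pr DR(\ell)L$ is somewhere invertible. By Lemma~\ref{lem:generic}(i), $\pr\Phi$ has an invertible Jacobian almost everywhere. Let $\delta_a$ be differentiation along the $a$-th column of $LB(\ell)^{-1}$. On each translate of $V$, the $\delta_a$ are the partial derivatives in the local coordinates $\pr R$. Let $\mathcal J\subseteq\mathcal K$ be the field generated over $\R$ by the entries of $\delta^\alpha R$, for all multi-indices $\alpha$ including zero.

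\begin{lemma}[Algebraic recovery of the logits]\label{lem:jets}
The field $\mathcal K$ is algebraic over $\mathcal J$.
\end{lemma}

\begin{proof}
Otherwise, any $r$ generators of $\mathcal J$ are algebraically dependent, so their Jacobian determinant vanishes identically. Fix $\ell_0$ with $B(\ell_0)$ invertible. All generators are analytic there, and their gradients span a proper subspace. Hence some $v\ne0$ satisfies $D(\delta^\alpha R)(\ell_0)v=0$ for every $\alpha$. In particular, $DR(\ell_0)v=0$.

The inverse function theorem gives maps $f_\epsilon$, jointly analytic in $\epsilon$ and their argument, such that for small $\epsilon$ and $z$,
\begin{equation}\label{eq:graph}
R(\ell_0+\epsilon v+Lz)=f_\epsilon\bigl(\pr R(\ell_0+\epsilon v+Lz)\bigr).
\end{equation}
Then $\delta^\alpha R(\ell_0+\epsilon v)=(\partial^\alpha f_\epsilon)(\pr R(\ell_0+\epsilon v))$. Differentiating at $\epsilon=0$ shows that every Taylor coefficient of $\partial_\epsilon f_\epsilon|_{\epsilon=0}$ vanishes at $\pr R(\ell_0)$. This function is therefore zero.

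Differentiating \eqref{eq:graph} now shows that, at $\ell_0+Lz$, all columns of $DR\,[L,v]$ lie in the range of $Df_0$. So $DR\,[L,v]$ has rank at most $q$ on an open subset of $\ell_0+V$, and hence everywhere by Lemma~\ref{lem:generic}(i). Rigidity forces $v\in V$. But $DR(\ell_0)$ is injective on $V$ and annihilates $v$, a contradiction.
\end{proof}

\begin{lemma}[Reduction to branches]\label{lem:branch}
For each competing head there is a Lebesgue-null set $\mathcal N\subset\R^q$ such that, whenever $z\notin\mathcal N$ and $\Phi(z)=\Phi'(z')$, some branch maps $z'$ to $z$.
\end{lemma}

\begin{proof}
Put into $\mathcal N$ the critical points of $\pr\Phi$ and the preimage under $\pr\Phi$ of the critical values of $\pr\Phi'$. This set has measure zero, by Sard's theorem and because $\pr\Phi$ is almost everywhere a local diffeomorphism.

The pairs of regular points with $\pr\Phi(z)=\pr\Phi'(z')$ are covered by countably many graphs $z=\psi(z')$ of analytic diffeomorphisms defined on balls. If such a $\psi$ is not a branch, then $\{\Phi\circ\psi=\Phi'\}$ has measure zero by analyticity. Add its image under $\psi$ to $\mathcal N$.
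\end{proof}

\begin{lemma}[Affine logits]\label{lem:affine}
Let $\psi$ be a branch, and suppose that the $j$-th coordinate vanishes on $V\cap\Q^r$. Then $\lambda_j\circ\psi$ is affine, and its gradient is a rational combination of the rows of $L'$.
\end{lemma}

\begin{proof}
By analyticity we may shrink the ball, so assume that $\pr\Phi'$ has an invertible Jacobian on it. In particular, $L'$ has rank $q$. Let $\omega_1,\dots,\omega_n$ be a basis of the group generated by the rows of $L'$. The field $\mathcal K'\coloneqq\R(e^{\omega_1^\top z'},\dots,e^{\omega_n^\top z'})$ contains the entries of $\Phi'$ and is closed under differentiation.

Put $\phi\coloneqq\lambda\circ\psi$. By Lemma~\ref{lem:generic}(i), composition with $\phi$ embeds $\mathcal K$ into the meromorphic functions on the ball. It sends $\delta^\alpha R$ to the $\alpha$-th derivative of $\Phi'$ in the coordinates $\pr\Phi'$, which has entries in $\mathcal K'$ by Cramer's rule. By Lemma~\ref{lem:jets}, each of $e^{\phi_1},\dots,e^{\phi_r}$ is algebraic over $\mathcal K'$.

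Let $\Gamma\subseteq\Q^r$ be the space of $\nu$ such that $\nu^\top\phi$ is affine with gradient in the $\Q$-span of the $\omega_a$. Let $\nu_1,\dots,\nu_k\in\mathbb Z^r$ be a basis of a complement of $\Gamma$. The $n+k$ functions $\omega_a^\top z'$ and $\nu_b^\top\phi$ satisfy the hypothesis of \eqref{eq:ax}, and their Jacobian has rank $q$.

Their exponentials have transcendence degree at most $n$. Every linear form in $V^\perp+\operatorname{span}_\R\Gamma$ is affine in $z'$ when evaluated at $\phi$. The functions themselves therefore have transcendence degree at most $q+\dim(V\cap\Gamma^\perp)$, where orthogonal complements are taken in $\R^r$. Thus
\[
n+k+q\le n+q+\dim(V\cap\Gamma^\perp).
\]
Since $\dim\Gamma^\perp=k$, we obtain $\Gamma^\perp\subseteq V$. The space $\Gamma^\perp$ is spanned by rational vectors, so the $j$-th coordinate vanishes on it. Hence the $j$-th coordinate vector belongs to $\Gamma$.
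\end{proof}

\begin{lemma}[Factorization]\label{lem:factor}
Suppose that the logits of both models are affine in the same variable $z$ and give the same posterior for all $z$. Put $f_i\coloneqq\sum_ce^{s_{ic}}$ and $D_{ic}\coloneqq\sum_ke^{y_{ick}}$, and define $f_i'$ and $D'_{ic'}$ likewise.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=1pt]
\item There is an exponential sum $H$ such that $f_i'=Hf_i$ and
\begin{equation}\label{eq:H}
\sum_{c'}e^{s'_{ic'}}\sigma'_{ic'k}=H\sum_ce^{s_{ic}}\sigma_{ick}\qquad\text{for all }i,k.
\end{equation}
\item If $C'<2C$, then $H$ has a single term.
\item If $H$ and $D_{ic}$ are coprime, then $\dir D_{ic}\subseteq\sum_{c'}\dir D'_{ic'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:generic}(i), the spaces $\dir f_i$ and $\dir D_{ic}$ have dimensions $C-1$ and $K-1$, and their sum is direct.

(i) The identities hold with $H=\sum_if'_i/\sum_if_i$. Since $f_1f_2'=f_2f_1'$ and $f_1,f_2$ are coprime, $H=f_1'/f_1$ is an exponential sum.

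(ii) If $H$ has several terms, then $\dir H\not\subseteq\dir f_i$ for $i=1$ or $i=2$. Grouping the frequencies of $H$ by cosets of $\dir f_i$ gives at least two nonzero parts $H_a$. The products $H_af_i$ have disjoint sets of frequencies. Each has at least $C$ terms, because $\dim\dir(H_af_i)\ge C-1$ by \eqref{eq:dir}. So $f_i'$ has at least $2C$ terms, and $C'\ge2C$.

(iii) Multiply \eqref{eq:H} by $\prod_cD_{ic}\prod_{c'}D'_{ic'}$ and reduce modulo $D_{ic}$. One summand remains, which shows that $D_{ic}$ divides $H\prod_{c''\ne c}D_{ic''}\prod_{c'}D'_{ic'}$. By coprimality it divides $\prod_{c'}D'_{ic'}$. Now apply \eqref{eq:dir}.
\end{proof}

\begin{lemma}[Span of the experts]\label{lem:span}
Let $K>C$. Let $y_1,\dots,y_C,y'$ be affine maps from $\R^p$ to $\R^K$ with last coordinate zero, and suppose that the gradients of the $y_{ck}$, $k<K$, are independent over $\Q$. If the coordinatewise exponential $e^{y'(u)}$ lies in the span of $e^{y_1(u)},\dots,e^{y_C(u)}$ for all $u$ in an open set, then $y'=y_c$ for some $c$.
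\end{lemma}

\begin{proof}
The minors of order $C+1$ of these vectors are exponential sums whose terms cancel frequency by frequency. Extend the independent gradients to a $\Q$-basis of the span of all gradients. The cancellation persists when the inner products of $u$ with this basis are replaced by independent real variables. We may therefore treat the $y_{ck}$, $k<K$, and possibly some further variables, as independent, with each $y_k'$ affine in them.

Fix $k<K$, and set $y_{ck}=\theta$ for all $c$. The other $K-1\ge C$ columns of $(e^{y_{cl}})$ generically have rank $C$, so $e^{y'}$ is a combination of the rows. Comparing columns $k$ and $K$ gives $y_k'=\theta$. As $y'_k$ is affine, it must equal $\sum_c\theta_{kc}y_{ck}$ for some constants $\theta_{kc}$.

Now fix generic values for columns $2,\dots,K$. They determine the coefficients in $e^{y'}=\sum_c\nu_ce^{y_c}$, independently of column~$1$. Hence $\exp(\sum_c\theta_{1c}y_{c1})=\sum_c\nu_ce^{y_{c1}}$ identically in column~$1$. By linear independence of exponentials, $(\theta_{1c})_c$ and $(\nu_c)_c$ are the same coordinate vector. Thus $y'=y_c$ for a fixed $c$.
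\end{proof}

\begin{lemma}[Unique branch]\label{lem:unique}
All branches of a competing head are restrictions of one invertible affine map $\psi(t',u')=(\psi_1(t'),\psi_2(u'))$. If a branch exists and $C'=C$, then $\lambda'=\tau\circ\lambda\circ\psi$ for a relabeling $\tau$.
\end{lemma}

\begin{proof}
We first describe a single branch $\psi$.

\emph{Constrained gates.}
Here $V\cap\Q^r=0$, so $\psi$ is affine by Lemma~\ref{lem:affine}, and $\Phi\circ\psi=\Phi'$ holds on all of $\R^q$. Regard $t'$ and $u'$ as affine functions of $z$. Their gradients span spaces $T'$ and $U'$ of dimensions $d$ and $p$.

By Lemma~\ref{lem:factor}(i) and \eqref{eq:dir}, $\dir(\sum_if_i)\subseteq\dir(\sum_if_i')\subseteq T'$. The left side spans $\R^d\times0$, so $T'=\R^d\times0$. Thus $t'$ and $H$ depend only on $t$, and $H$ is coprime to every $D_{ic}$. Lemma~\ref{lem:factor}(iii) gives $\dir D_{ic}\subseteq U'$. These spaces together span $0\times\R^p$, so $u'$ depends only on $u$.

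If $C'<2C$, then $H$ has a single term. The terms of $f_i'=Hf_i$ are positive, so $[C']$ splits into nonempty sets $S_{ic}$ on which $e^{s'_{ic'}}$ is a constant multiple of $He^{s_{ic}}$. Comparing frequencies in $t$ in \eqref{eq:H} gives
\begin{equation}\label{eq:merge}
\sum_{c'\in S_{ic}}w'_{ic'}\sigma'_{ic'k}=w_{ic}\sigma_{ick},\qquad w'_{ic'}/w_{ic}\ \text{ constant for }c'\in S_{ic}.
\end{equation}
For $C'=C$ these sets are singletons, which gives $\lambda'=\tau\circ\lambda\circ\psi$.

\emph{Free gates.}
Here \eqref{eq:star} implies $K>C$. By Lemma~\ref{lem:generic}(iii), Lemma~\ref{lem:affine} applies to every predictive logit. The gate block of $L'$ is the identity, so each partial derivative of $y\circ\psi$ with respect to a coordinate of $t'$ is a rational vector. It lies in $V_2$, and is therefore zero. Hence $u$ is an affine function of $u'$ alone, and this function is invertible because $\psi$ is a diffeomorphism.

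Regard $\sigma'_{ic'}$ as a function of $u$. Fix a generic $u$ in an open set and vary $t$ over an open set. The vectors $(w_{ic})_c$ then span $\R^C$, so the identity $\sum_cw_{ic}\sigma_{ic}=\sum_{c'}w'_{ic'}\sigma'_{ic'}$ gives
\[
\operatorname{span}_c\sigma_{ic}(u)\subseteq\operatorname{span}_{c'}\sigma'_{ic'}(u).
\]
The left side has dimension $C$ by Lemma~\ref{lem:generic}(i). So the spans are equal and the $\sigma'_{ic'}(u)$ are independent. By Lemma~\ref{lem:span}, the competing experts are a permutation of the true ones. Linear independence then matches the gates. Thus $\lambda'=\tau\circ\lambda\circ\psi$, and $t$ is a linear function of $t'$.

\emph{Uniqueness.}
If $\psi$ and $\tilde\psi$ are branches, extended affinely, then $\chi\coloneqq\psi\circ\tilde\psi^{-1}$ is a branch for the competing head $\Phi$ itself. Hence $\lambda=\tau\circ\lambda\circ\chi$ for some $\tau$, which must preserve $V_2$. By Lemma~\ref{lem:generic}(iii), $\tau$ is the identity, and so is $\chi$.
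\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) Since $z(X)$ has a density, Lemmas~\ref{lem:branch} and~\ref{lem:unique} give $z(X)=\psi(z'(X))$ and $\ell'(X)=\tau\ell(X)$ a.s. This proves identifiability, the claim about $g$, and the claim about $h$ for $d\le N-2$. If $d=N-1$, then $s(X)$ and $s'(X)$ have densities, so they are invertible affine functions of $h(X)$ and $h'(X)$. The claim follows in this case too.

For (b) and (c) we use the following construction. Suppose that $\ell'$ takes values in a translate of $V$, that $\ell'-\ell$ is bounded, and that $R(\ell')=R(\ell)$. With the true slopes and new intercepts, $\ell'$ can be written using encoders $h',g'$ at bounded distance from $h,g$. With $P^X$ the pooled law, define
\[
\rho_i\pi'_{ic}\,dP'^X_{ic}\coloneqq w'_{ic}\,dP^X,\qquad dG'\propto e^{-\xi_{11}^\top h'}\,dP'^X_{11},
\]
and use the predictive distributions $\sigma'_{ic}$. The measure defining $G'$ has bounded density with respect to $G$, so it can be normalized. The result has the form \eqref{eq:model} and the same client laws, so it is a competitor.

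(b) Along $V_2$ the sums $\sum_kR_{ik}$ are constant, so $DR$ has rank at most $m(K-1)$ on $V_2$. It has rank at most $mK-1$ on $V$. By Lemma~\ref{lem:generic}(ii), it is therefore nowhere injective on $V$.

Its rank on $V$ is constant on an open subset of full measure of the affine space containing $\ell(X)$. Choose $\ell_0$ in this subset and in the support of $\ell(X)$. On this affine space, take a smooth, compactly supported vector field that lies in $V\cap\ker DR$ and is nonzero at $\ell_0$. Its flow $\chi$ for a short time preserves $R$ and moves $\ell_0$ outside the finite set $\{\tau\ell_0\}$. The competitor with $\ell'=\chi\circ\ell$ differs from every $\tau\ell$ with positive probability.

(c) By Lemma~\ref{lem:rigid}, $DR(\ell_0)$ is injective on $V$ for some $\ell_0$. Keeping the gates fixed, add $\epsilon(e_1-e_2)/w_{11}$ to $\sigma_{11}$ and subtract $\epsilon(e_1-e_2)/w_{12}$ from $\sigma_{12}$. For small $\epsilon>0$, this gives a point $\ell_1\notin\{\tau\ell_0\}$ such that $R(\ell_1)=R(\ell_0)$ and $DR(\ell_1)$ is injective on $V$.

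If $\bar d+p=mK-1$, then $R$ is a local diffeomorphism at $\ell_1$ from $\ell_1+V$ to the simplex. If $p=m(K-1)$, then $\ell\mapsto(s,(R_{ik}/\sum_lR_{il})_{i,k})$ is a local diffeomorphism at $\ell_1$ from $\ell_1+V$ to the product of a translate of $V_1$ and $m$ simplices. In either case there is a smooth map $\chi$ from a neighborhood of $\ell_0$ in $\ell_0+V$ into $\ell_1+V$, with $\chi(\ell_0)=\ell_1$ and $R\circ\chi=R$.

Let $X$ be uniform on a small ball about the origin of $\R^{d+p}$, let $(h,g)$ be its coordinates, and choose intercepts so that $\ell(0)=\ell_0$. Drawing $(I,J,Y)$ with probabilities $w_{ic}\sigma_{ick}$ defines a model of the form \eqref{eq:model}. Its competitor with $\ell'=\chi\circ\ell$ is not a relabeling of it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem:branch} and~\ref{lem:unique}. For (b), integrate \eqref{eq:merge} against $P^X$. The components in $S_{ic}$ all have feature distribution $P^X_{ic}$, and their weighted sum is $\pi_{ic}P_{ic}^{X,Y}$. The true feature distributions are distinct, so the sets $S_{ic}$ are exactly the groups that are merged.

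For (c), fix $\omega\ne0$ and let $dG'\propto dG/(1+e^{\omega^\top h})$. Relative to $G'$, each true component is a mixture of two tilts with slopes $\xi_{ic}$ and $\xi_{ic}+\omega$ and the same predictive distribution. The density ratio of any new feature distribution to any true one is a single exponential in $h$ divided by $1+e^{\omega^\top h}$. It is not a.s.\ constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Suppose that the claim fails. Then there are fits $\ell_n$ bounded by $M$, with excess cross-entropies $\mathcal E_n$, such that
\begin{equation}\label{eq:bad}
\mathbb P\bigl(\|\tau\ell_n(X)-\ell(X)\|>n\sqrt{\mathcal E_n}\bigr)>\eta\qquad\text{for all }\tau .
\end{equation}
The variables $\ell_n(X)-\ell(X)$ are tight, so $\mathcal E_n\to0$. Put $\Delta_n\coloneqq\|R(\ell_n(X))-R(\ell(X))\|_1$. Pinsker's inequality gives $\mathbb E\Delta_n\le\sqrt{2\mathcal E_n}$.

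Each $\ell_n$ takes values in a product $\mathcal A_n$ of affine subspaces of dimensions $\bar d$ and $p$ that meets the ball of radius $M$. Such products form a compact family. Passing to a subsequence, we may assume that $\mathcal A_n\to\mathcal A'$ and $\Delta_n\to0$ a.s. Almost surely, every limit point $\ell^*$ of $\ell_n(X)$ then lies in $\mathcal A'$ and has $R(\ell^*)=R(\ell(X))$. Apply Lemmas~\ref{lem:branch} and~\ref{lem:unique} to a parametrization of $\mathcal A'$. After one fixed relabeling of all the fits, they give $\mathcal A'=\mu+V$ and $\ell_n(X)\to\ell(X)$ a.s.

For large $n$, the space $\mathcal A_n$ is a graph over $\mu+V$, so
\[
\ell_n(X)=\lambda(z_n)+\epsilon_nW_n(z_n).
\]
Here $W_n\colon\R^q\to V^\perp$ is a deterministic affine map whose coefficients have norm one, $\epsilon_n\to0$, and $z_n\to z\coloneqq z(X)$ a.s. Along a further subsequence, $W_n\to W\ne0$.

Write $W(\zeta)=v_0+\sum_a\zeta_av_a$. Some $v_a$, $0\le a\le q$, lies outside $V$. By rigidity and Lemma~\ref{lem:generic}(i), a minor of order $q+1$ of $DR(\lambda(\zeta))[L,v_a]$ is not identically zero. The functions $1,\zeta_1,\dots,\zeta_q$ are linearly independent over ratios of exponential sums, so the same minor of $DR(\lambda(\zeta))[L,W(\zeta)]$ is not identically zero either. Hence $DR(\lambda(z))[L,W(z)]$ is a.s.\ injective.

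Put $\theta_n\coloneqq(z_n-z,\epsilon_n)$, and let $J_n$ be the average of $DR$ over the segment from $\ell(X)$ to $\ell_n(X)$. Then
\[
\ell_n(X)-\ell(X)=[L,W_n(z_n)]\theta_n,\qquad R(\ell_n(X))-R(\ell(X))=J_n[L,W_n(z_n)]\theta_n .
\]
The matrix $J_n[L,W_n(z_n)]$ converges a.s.\ to the injective matrix above. So there is a finite random variable $A$ such that, almost surely, $\|\ell_n(X)-\ell(X)\|\le A\Delta_n$ for all large $n$. By Markov's inequality,
\[
\mathbb P\bigl(\|\ell_n(X)-\ell(X)\|>n\sqrt{\mathcal E_n}\bigr)\le o(1)+\mathbb P(A>\sqrt n)+\mathbb P\bigl(\Delta_n>\sqrt{n\mathcal E_n}\bigr)\to0,
\]
which contradicts \eqref{eq:bad}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tied}}

\begin{proof}
Now $z=h(x)$ and $q=d<r$, and $V$ is the column space of an $r\times d$ matrix $L$ with algebraically independent entries. By specialization, neither $V$ nor $V^\perp$ contains a nonzero rational vector. Also, any family of at least $d+1$ independent rational forms on $\R^{1+r}$ that includes some $a_{ic}$ has full rank on $\R\times V$.

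\emph{Rigidity.}
If $K\ge2$, call a pattern basic when it has exactly one unused label. It then has $mK-1\ge d+1$ independent forms, and Steps 4 and 5 of Lemma~\ref{lem:rigid} apply unchanged. If $K=1$, a pattern selects one form $a_{ic}$ per client, and any $m-1\ge d+1$ of these have full rank. By (Q), changing one client's selection in a null pattern keeps it null. So every $a_{ic}$ is null, which again gives $v=0$.

Thus $V$ is rigid. The proofs of Lemmas~\ref{lem:jets}--\ref{lem:affine} do not use the block structure, so all branches are affine, and a.s.\ one of them maps $h'(X)$ to $h(X)$.

\emph{Uniqueness.}
As in Lemma~\ref{lem:unique}, it suffices to show that an invertible affine map $\chi(z)=Az+a$ with $\Phi\circ\chi=\Phi$ is the identity. Lemma~\ref{lem:affine} gives $LA=TL$ for a rational matrix $T$. By specialization, $T$ maps every $d$-dimensional subspace of $\R^r$ into itself, so it is scalar. Thus $A=\theta I$.

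If $|\theta|\ne1$, iterating $\chi$ or its inverse shows that $\Phi$ is constant, which is false. If $\theta=-1$, then $R(\ell^*-\ell)=R(\ell)$ on $\mu+V$ for a fixed $\ell^*$, and hence on $\R^r$. Let $\ell$ tend to infinity by raising all $s_{mc}$ when $m\ge2$ and all $y_{mc1}$ when $K\ge2$. Then $R_{m1}(\ell)\to1$ and $R_{m1}(\ell^*-\ell)\to0$, a contradiction.

So $\theta=1$, and $\Phi(z+na)=\Phi(z)$ for all integers $n$. A nonzero exponential sum in one real variable has finitely many zeros, so $\Phi$ is constant in the direction $a$. Since $\Phi$ has generic rank $d$, we get $a=0$.

\emph{Components.}
Let $m\ge2$ and $C'=C$, and write both models in the variable $z$. The proof of Lemma~\ref{lem:factor} applies, so $H$ has a single term and the gates agree after a relabeling. This finishes the case $K=1$.

For $K\ge2$, put $\Omega\coloneqq\bigoplus_c\dir D_{ic}$. Lemma~\ref{lem:factor}(iii) gives $\Omega\subseteq\sum_c\dir D'_{ic}$. The left side has dimension $C(K-1)$, and the right side has dimension at most $C(K-1)$. So they are equal, and the gradients of all $y'_{ick}$ lie in $\Omega$. Clear denominators in
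\[
\sum_ce^{s_{ic}}(\sigma_{ick}-\sigma'_{ick})=0 .
\]
The $c$-th summand then has its frequencies in the coset $\nabla s_{ic}+\Omega$. These cosets are distinct, because the rows of $L$ are independent over $\Q$. Each summand therefore vanishes, and $\sigma'_{ic}=\sigma_{ic}$.
\end{proof}

\end{document}
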